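# A Cube-Root Limit for Logistic Regression Clustering by a Linearly Penalized Classification Likelihood

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In logistic regression clustering, each of $n$ objects supplies a covariate vector and a number of successes in $m$ trials. The success probability follows one of $k_0$ unknown logistic curves. Such models are used for over-dispersed counts; see Follmann and Lambert (1989) and Wedel and DeSarbo (1995). Following the work of Shao and Wu (2005) on linear regression, Qian, Rao, Wu and Shao (2008) proposed to estimate $k_0$ by Criterion LG-C, which has three ingredients:

1. A partition of the objects into $k$ clusters.
2. A loss, which is the negative log-likelihood after one curve has been fitted to each cluster.
3. A penalty $q(k)A_n$, where $q$ is strictly increasing and the $A_n$ are constants.

They showed that if $\log\log n\ll A_n\ll n$, the true partition is eventually preferred to any *given* nested sequence of partitions with a wrong number of clusters. The estimator, however, minimizes over *all* partitions, including those that depend on the responses.

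This paper determines how far their result extends to that minimum. We assume throughout that the curves have an intercept, and we let $n\to\infty$ before $m\to\infty$. A penalty is called *safe* if, in every model with $m$ trials, the probability of overestimating $k_0$ tends to zero.

We first show that no penalty with $A_n=o(n)$ is safe, for any $m$. For $q(k)=k$, the critical value of $A_n/n$ tends, as $m\to\infty$, to

$$\tau=\sup_{\lambda>0}\mathrm E\{N\log(N/\lambda)\}\approx0.5802,\qquad N\sim\text{Poisson}(\lambda).$$

We next show that the largest $k_0$ for which the true partition can be preferred to all partitions with fewer clusters is $(1+o(1))\pi\sqrt{m/12}$.

Our main result concerns safe penalties that are linear in $k$. The largest number of clusters that LG-C can then estimate consistently, even in the most favourable model, is

$$(1+o(1))\left(\frac{9\pi^2m}{32\tau}\right)^{1/3}\approx1.685\,m^{1/3}.$$

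Thus about $0.209\,k_0^3$ trials per object are needed, however many objects and covariates there are and however far apart the curves lie. In comparison, $2k-1$ trials identify a mixture of at most $k$ binomial distributions (Teicher (1963)). An upper bound of order $m^{1/3}$ also holds for safe penalties in which $q$ is convex, a positive power of $k$, or $\log k$. The examples that give the sharp constants depend on $m$ and let the covariate distribution differ between clusters, as Qian et al. (2008) allow.

It has long been known that classification likelihood can give inconsistent parameter estimates (Bryant and Williamson (1978)). In panel data the number of periods plays the part of $m$, and related criteria have been studied there for a fixed number of groups by Bonhomme and Manresa (2015) and Liu et al. (2020). Hayashida and Sugasawa (2026) show that, for fixed $m$, two logistic components may be detectable while their labels are not recoverable. We know of no earlier determination of the thresholds above. Our upper bounds use a quantization inequality whose rate and constant are those predicted by high-resolution theory; see Bennett (1948), Wallace and Freeman (1987), Kartowsky and Tal (2017) and Adler et al. (2022).

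Section 2 fixes the notation and Section 3 constructs four populations. Section 4 states and proves the results. The lemmas are proved in the appendix.

## 2 Notation and Preliminaries

The objects are sampled independently from a population with $k_0$ clusters. An object in cluster $i$ has a covariate vector $\boldsymbol x\in\mathbb R^p$, whose distribution may depend on $i$, and a response $y=Z/m$. Given the cluster and $\boldsymbol x$,

$$Z\sim B(m,\mu),\qquad \mu=h(\boldsymbol x'\boldsymbol\beta_{0i}),\qquad h(\eta)=e^\eta/(1+e^\eta).$$

The letter $\pi$ always denotes the circle constant. Put

$$d(y,\mu)=y\log\frac y\mu+(1-y)\log\frac{1-y}{1-\mu},\qquad 0\log0=0.$$

This function increases as $\mu$ moves away from $y$, and $d(y,h(\eta))$ is convex in $\eta$. It satisfies

$$2(y-\mu)^2\le d(y,\mu)\le\frac{(y-\mu)^2}{\mu(1-\mu)},\tag{1}$$

$$\mathrm E\,d(y,\mu')=\mathrm E\,d(y,\mu)+d(\mu,\mu')\quad\text{if }\mathrm Ey=\mu.\tag{2}$$

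Up to a term that does not depend on the partition, LG-C assigns to $\Pi_k=\{\mathcal C_1,\dots,\mathcal C_k\}$ the value

$$D_n(\Pi_k)=\sum_{s=1}^k\inf_{\boldsymbol\beta}\sum_{j\in\mathcal C_s}m\,d(y_j,h(\boldsymbol x_j'\boldsymbol\beta))+q(k)A_n,$$

where $A_n>0$ is non-random. Write $S_n^0$ for the first term at the true partition. For $k\le n$, the minimum of the first term over all $\Pi_k$ is

$$S_n(k)=\inf_{\boldsymbol\beta_1,\dots,\boldsymbol\beta_k}\sum_{j=1}^n\min_s m\,d(y_j,h(\boldsymbol x_j'\boldsymbol\beta_s)).$$

The estimate $\widehat k_n$ is the smallest minimizer of $S_n(k)+q(k)A_n$ over $1\le k\le K$, where $K\ge k_0$ is fixed.

The *risk* and the *capped risk* of $k$ curves are, respectively,

$$m\,\mathrm E\min_s d(y,h(\boldsymbol x'\boldsymbol\beta_s))\qquad\text{and}\qquad m\,\mathrm E\min\{1,\min_s d(y,h(\boldsymbol x'\boldsymbol\beta_s))\}.$$

Let $R(k)$ and $r(k)$ be their infima over the curves. For $Z\sim B(m,\mu)$ and $N\sim\text{Poisson}(\lambda)$, define

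$$T_m(\mu)=m\,\mathrm E\,d(Z/m,\mu),\qquad \tau_m=\sup_\mu T_m(\mu),\qquad \tau(\lambda)=\mathrm E\{N\log(N/\lambda)\}.$$

By Lemma 1, almost surely,

$$r(k)\le\liminf_n\frac{S_n(k)}n\le\limsup_n\frac{S_n(k)}n\le R(k),\qquad \frac{S_n^0}n\to\mathrm E\,T_m(\mu).\tag{3}$$

By Lemma 2, $\tau_m\le1$ and $\tau_m\to\tau=\sup_\lambda\tau(\lambda)$. The value $0.5802$, reached near $\lambda=1.34$, is a numerical evaluation and is not used in the proofs.

We also need the following limit. If $z$ is fixed and $m\mu_m\to\lambda'\in[0,\infty]$, then

$$m\,d(z/m,\mu_m)\to d_\infty(z,\lambda')=z\log(z/\lambda')-z+\lambda'.\tag{4}$$

Here $d_\infty(z,\infty)=\infty$, $d_\infty(0,0)=0$, and $d_\infty(z,0)=\infty$ for $z\ge1$.

## 3 Construction of Four Populations

All four populations have $\boldsymbol x=(1,x)'$, so a linear predictor is a *line* $g(x)$. They are listed in Table 1, where $U$ is uniform on $[0,1]$.

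Population 2 depends on $\lambda>0$ and $k_0\ge2$, and is defined for $m>2\lambda$. Put $a_0=-\log k_0$ and $a_z=\log z$ for $1\le z\le k_0$. Let $V$ be uniform on $\{0,\dots,k_0\}$ and independent of $U$. The small clusters lie on a grid that can be covered by two different families of lines. Hennig (2000) used such grids to show non-identifiability in linear regression.

Populations 3 and 4 depend on $\varepsilon\in(0,0.1)$. Let $\psi(\theta)=2\log\tan\theta$, so that $h(\psi(\theta))=\sin^2\theta$. Let $\Theta$ be uniform on $J=[2\varepsilon,\pi/2-2\varepsilon]$, and put

$$\ell=\psi(\pi/2-\varepsilon),\qquad L=2\ell+\frac{2\ell}{\varepsilon\sin4\varepsilon},\qquad W_i=[iL-\ell,\ iL+\ell].$$

The *ramp* in the window $W_i$ is the cluster with $x=iL+\psi(\Theta)$ and linear predictor $x-iL$. Its success probability is $\sin^2\Theta$. A line $g$ *meets* $W_i$ if $|g(x)|\le\ell$ for some $x\in W_i$. It is *private* to $W_i$ if it meets $W_i$ and no other window.

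**Table 1.** The populations used in Section 4

| Population | Cluster | Proportion | Covariate $x$ | Success probability |
|---|---|---|---|---|
| 1 | $i=k_0=1$ | $1$ | $U$ | $1-2^{-1/m}$ |
| 2 | $i<k_0$ | $1/\{k_0(k_0-1)\}$ | $i-a_V+U/m$ | $h(i)$ |
| | $i=k_0$ | $1-1/k_0$ | $-\log m+U/m$ | $\lambda/m$ |
| 3 | $i\le k_0$ | $1/k_0$ | $iL+\psi(\Theta)$ | $h(x-iL)$ |
| 4 | $i<k_0$ | $1/\{4(k_0-1)\}$ | $iL+\psi(\Theta)$ | $h(x-iL)$ |
| | $i=k_0$ | $3/4$ | uniform on $W_{k_0}$ | $1/2$ |

## 4 Asymptotic Limits of Criterion LG-C

We use the following assumptions.

(A) The clusters have positive proportions and pairwise distinct coefficient vectors.

(X) The first coordinate of $\boldsymbol x$ is $1$, and within each cluster $\mathrm E(\boldsymbol x\boldsymbol x')$ is finite and positive definite.

(Q1) $q(k)=k$.

(Q2) $k^2\{q(k+1)-q(k)\}$ is positive and non-decreasing in $k$.

A *model* is a population satisfying (A) and (X). A penalty is *safe for $m$ trials* if $P(\widehat k_n>k_0)\to0$ for every model with $m$ trials and every $K\ge k_0$. The penalty may depend on $m$.

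**Remark 4.1** In Table 1 the covariate is bounded and has a density in every cluster. These populations therefore also meet the sufficient conditions (S1)–(S4) of Qian et al. (2008). By Fubini's theorem, our almost sure conclusions hold for almost every fixed realization of the covariates and the true partition.

**Remark 4.2** Every penalty linear in $k$ reduces to (Q1) on rescaling $A_n$. Assumption (Q2) holds for every strictly increasing convex $q$, for $k^\alpha$ with $\alpha>0$, and for $\log k$.

### Case 1: When $k>k_0$

**Theorem 1.**

*(i) For every $m$ and $q$, a safe penalty has $\{q(2)-q(1)\}A_n>(\log2)^2n$ for all large $n$.*

*(ii) Under (Q1), if $\liminf A_n/n>\tau_m$, then in every model, almost surely, $\widehat k_n\le k_0$ for all large $n$.*

*(iii) Under (Q1), let $0<c<\tau$. If $m$ is large enough, depending only on $c$, every safe penalty has $A_n>cn$ for all large $n$.*

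*Proof.* (i) In Population 1 we have $P(Z=0)=1/2$ and $\mathrm E(y\mid Z>0)=2\mu$. Use two constant curves with probabilities approaching $0$ and $2\mu$, the first for $Z=0$ and the second for $Z>0$. By (2),

$$\begin{aligned}
T_m(\mu)-R(2)&\ge\frac m2\{d(0,\mu)+d(2\mu,\mu)\}\\
&=m\Big\{\mu\log2+\sum_{t\ge2}\frac{2^{t-1}-1}{t(t-1)}\mu^t\Big\}
>m\log2\sum_{t\ge1}\frac{\mu^t}t=(\log2)^2.
\end{aligned}$$

Here $S_n(1)=S_n^0$. If the asserted inequality failed along a subsequence, then (3) with $K=2$ would give $\widehat k_n=2$ eventually along that subsequence, almost surely.

(ii) We have $S_n(k)\ge0$ and $S_n(k_0)\le S_n^0$. So the criterion at any $k>k_0$ exceeds its value at $k_0$ by at least $A_n-S_n^0$, which is eventually positive by (3).

(iii) Consider Population 2 with $\lambda$ and $k_0$ fixed, and let $m\to\infty$. We show that one extra curve removes almost all the loss.

Take the $k_0+1$ lines $g_z(x)=x+a_z$. In a cluster $i<k_0$ we have $g_V(x)=i+U/m$. By (1) and (2), the expected loss there is at most $2$ for large $m$.

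In the last cluster, $m\,h(g_z(x))\to e^{a_z}$ uniformly in $x$. Assign an object with $Z=z\le k_0$ to $g_z$. By (4), its loss tends to $0$ if $z\ge1$ and to $1/k_0$ if $z=0$. Assign an object with $Z>k_0$ to $g_1$. By (1), its loss is at most $2Z^2\le2Z^3/k_0$ for large $m$. Since $\mathrm EZ^3\le\lambda^3+3\lambda^2+\lambda$,

$$\limsup_m R(k_0+1)\le C_\lambda/k_0,\qquad C_\lambda=3+2(\lambda^3+3\lambda^2+\lambda).\tag{5}$$

Now suppose that, along a sequence $m\to\infty$, some $k\le k_0$ lines have bounded capped risk. Fix $i<k_0$ and $z\in\{0,\dots,k_0\}$. The objects of cluster $i$ with $V=z$ have a fixed positive proportion, and their responses tend to $h(i)$ in probability. Hence one of the lines takes a value $i+o(1)$ somewhere in $[i-a_z,\ i-a_z+1/m]$. Otherwise (1) would make the capped risk of order $m$ along a subsequence.

There are $k_0+1$ values of $z$, so two of them use the same line. Since the $a_z$ are fixed and distinct, this line has slope $o(1)$ and intercept $i+o(1)$. Letting $i$ vary gives $k_0-1$ distinct lines of this kind. On the last cluster each takes values $o(\log m)$, so $m\,h(g(x))\to\infty$ uniformly. By (4), their capped losses there tend to infinity for every fixed value of $Z$.

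It follows that $k=k_0$, and exactly one other line $g^*$ remains. Choose a point $x_m$ of the last cluster at which the conditional capped risk is at most its average over that cluster. Pass to a subsequence on which $m\,h(g^*(x_m))\to\lambda'\in[0,\infty]$. By (4) and Fatou's lemma, the lower limit of that average is at least

$$\mathrm E\,d_\infty(N,\lambda')=\tau(\lambda)+d_\infty(\lambda,\lambda')\ge\tau(\lambda),$$

where the expectation is infinite if $\lambda'$ is $0$ or $\infty$. Thus

$$r(k)\to\infty\quad(k<k_0),\qquad \liminf_m r(k_0)\ge(1-1/k_0)\,\tau(\lambda).\tag{6}$$

Choose $\lambda$ with $\tau(\lambda)>c$, and then $k_0$ with $(1-1/k_0)\tau(\lambda)-C_\lambda/k_0>c$. For large $m$, (5) and (6) give

$$r(k)-R(k_0+1)>c(k_0+1-k),\qquad k=1,\dots,k_0.$$

Take $K>k_0$. By (3), almost surely $\widehat k_n>k_0$ eventually along any subsequence on which $A_n\le cn$. $\square$

**Remark 4.3** The simulations of Qian et al. (2008) have $n=120$ and $q(k)=3k(p+3)$. At that sample size their penalties amount to between about $0.75n$ and $2.2n$ per cluster. These values exceed $\tau n$, which is in line with the absence of overestimation in their results.

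### Case 2: When $k<k_0$

**Theorem 2.**

*(i) Let $k^*=\lceil\pi\sqrt{m/12}+7/2\rceil$. In every model,*

$$\liminf_n\{S_n^0-S_n(k^*)\}/n>0\quad\text{a.s.}$$

*So if $k_0>k^*$, some partition with fewer clusters is eventually preferred to the true one, whatever the penalty.*

*(ii) Let $0<\gamma<1$. For all large $m$ and every $k_0\le(1-\gamma)\pi\sqrt{m/12}$, there is a model with $k_0$ clusters in which*

$$\liminf_n\{S_n(k)-S_n^0\}/n>0\quad\text{a.s. for all }k<k_0.$$

*In that model, if $A_n=o(n)$, the true partition is eventually preferred to all partitions with fewer clusters simultaneously.*

*Proof.* (i) Apply Lemma 3 with $k^*-2\ge3$ levels to the distribution of $y$ given $0<Z<m$. If $m=1$, use any distribution. Since $k^*-7/2\ge\pi\sqrt{m/12}$, the resulting constant curves have conditional risk at most $1/2$. Add two constant curves with probabilities approaching $0$ and $1$. By Lemma 2(i),

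$$R(k^*)\le\tfrac12P(0<Z<m)<\mathrm E\,T_m(\mu).$$

Now use (3).

(ii) Let $0<\rho<1$, take $\varepsilon$ and $b_0$ from Lemma 4, and consider Population 3 with $k_0\le\sqrt m$. Take $k<k_0$ lines, of which $b$ are not private to any window. At least $k_0-k+b$ of the windows $W_1,\dots,W_{k_0}$ have no private line, and each of these is met by at most $b$ lines. For large $m$, Lemma 4 shows that the capped risk is at least

$$\frac{k_0-k+b}{k_0}\cdot\frac{\rho\pi^2m}{24\max(b,b_0)^2}.$$

The function $(k_0-k+b)/b^2$ decreases in $b$, and $b\le k$. Treating $b\ge b_0$ and $b<b_0$ separately, we obtain

$$r(k)\ge\frac{\rho\pi^2m}{24}\min\Big\{\frac1{k^2},\ \frac{k_0-k}{k_0b_0^2}\Big\},\qquad k<k_0\le\sqrt m.\tag{7}$$

Choose $\rho>(1-\gamma)^2$. For the stated $k_0$, which are below $\sqrt m$, and for large $m$, (7) gives $r(k)\ge\rho/\{2(1-\gamma)^2\}>1/2$. The success probabilities lie in a fixed compact subset of $(0,1)$, so $\mathrm E\,T_m(\mu)\to1/2$ by Lemma 2(ii), uniformly in $k_0$. The conclusion follows from (3). $\square$

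### Combining the Two Cases

Let $\kappa(m)$ be the largest $k_0$ for which $\widehat k_n\to k_0$ almost surely in some model with $m$ trials, for some $K\ge k_0$ and some safe penalty satisfying (Q1).

**Theorem 3.** *Assume (Q1).*

*(i) For every data set with an intercept and every $K$,*

$$\widehat k_n\le\left(\frac{9\pi^2mn}{32A_n}\right)^{1/3}+3.\tag{8}$$

*In particular, for every $m$, a safe penalty gives $\widehat k_n\le1.8\,m^{1/3}+3$ for all large $n$.*

*(ii) Let $c>\tau$ and $0<\gamma<1$, and let $m$ be large enough. Then $A_n=cn$ is safe. For every $k_0\le(1-\gamma)\{9\pi^2m/(32c)\}^{1/3}$ there is a model with $k_0$ clusters and one covariate in which, with this penalty, $\widehat k_n\to k_0$ almost surely for every $K\ge k_0$.*

*(iii) As $m\to\infty$,*

$$\kappa(m)=(1+o(1))\left(\frac{9\pi^2m}{32\tau}\right)^{1/3}.$$

*Proof.* (i) Apply Lemma 3 to the empirical distribution of the responses. Constant curves are available, so

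$$S_n(k)\le\frac{\pi^2mn}{24(k-3/2)^2},\qquad k\ge3.\tag{9}$$

Put $b=\{\pi^2mn/(12A_n)\}^{1/3}$ and $k=\lfloor b\rfloor+3$. The right side of (8) is $3b/2+3$, so we may assume $\widehat k_n>k$. Then $k<K$, and

$$\widehat k_nA_n\le S_n(k)+kA_n\le\frac{\pi^2mn}{24b^2}+(b+3)A_n=\Big(\frac{3b}2+3\Big)A_n.$$

The last assertion follows from Theorem 1(i), since $9\pi^2/\{32(\log2)^2\}<1.8^3$.

(ii) Safety follows from Theorem 1(ii) and $\tau_m\to\tau$. Use Population 3 with $\rho>(1-\gamma)^3$. By (3) and $\tau_m\le1$, it suffices to show that

$$r(k)>c(k_0-k)+1\qquad\text{for all }k<k_0.$$

We check this for both terms of the minimum in (7). For the first, the inequality of the arithmetic and geometric means gives, for large $m$,

$$\frac{\rho\pi^2m}{24k^2}+\frac{ck}2+\frac{ck}2\ge c\left(\frac{9\rho\pi^2m}{32c}\right)^{1/3}>ck_0+1.$$

For the second, $k_0=O(m^{1/3})$ gives $\rho\pi^2m/(24k_0b_0^2)>c+1$ for large $m$.

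(iii) For the upper bound, combine (8) with Theorem 1(iii) and let $c\uparrow\tau$. For the lower bound, let $c\downarrow\tau$ and $\gamma\downarrow0$ in (ii). $\square$

A concave $q$ charges less for the later clusters. Under (Q2), this cannot improve the order $m^{1/3}$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If a penalty satisfies (Q2) and is safe for $m$ trials, then for all large $n$ we have $\widehat k_n\le Cm^{1/3}$, for every data set with an intercept and every $K$.*

*Proof.* Put $\Delta_n(k)=\{q(k+1)-q(k)\}A_n/n$. Take $\varepsilon$ and $b_0$ from Lemma 4 with $\rho=1/2$, and put $c_1=\pi^2/(576b_0^2)$. For a sufficiently large absolute constant $m_1$, let $k_1=\lfloor(c_1m)^{1/3}\rfloor$ if $m\ge m_1$, and $k_1=1$ otherwise. We first show that

$$\Delta_n(k_1)\ge1/10\quad\text{for all large }n.\tag{10}$$

For $m<m_1$ this follows from Theorem 1(i). Let $m\ge m_1$, and suppose that (10) fails along a subsequence. Along it, (Q2) gives, for $k\le k_1$,

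$$\sum_{i=k}^{k_1}\Delta_n(i)\le P_k,\qquad P_k=\frac{(k_1+1-k)k_1^2}{10k^2}\ge\frac1{10}.$$

Consider Population 4 with $k_0=k_1$. Fit the ramps by their true lines, and the last cluster by the two constant probabilities $1/2\pm(2\pi m)^{-1/2}$. In the last cluster, $G_m=2\sqrt m\,(y-1/2)$ tends in distribution to a standard normal variable $G$, and has bounded fourth moments. By (1) and Taylor's formula, the risk there tends to

$$\tfrac12\mathrm E\big(|G|-\sqrt{2/\pi}\big)^2=\tfrac12-\tfrac1\pi.$$

With Lemma 2(ii), this gives $R(k_1+1)\le1/2-3/(4\pi)+o(1)<0.27$.

Now take any $k\le k_1$ lines. On the last cluster, if $|y-1/2|\le1/4$, a line that does not meet $W_{k_1}$ has $d(y,h(g(x)))>1/10$ by (1). One of the following three situations occurs.

(a) *Some ramp has no private line.* The number of such ramps is then at least $\max(1,k_1-1-k)\ge(k_1+1-k)/3$. By Lemma 4 with $b=k$, the capped risk is at least

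$$\frac{c_1m(k_1+1-k)}{k_1k^2}\ge10P_k\ge P_k+0.9.$$

(b) *No line meets $W_{k_1}$.* The capped risk is then at least $m/20\ge c_1m$, so the bound in (a) again holds.

(c) *Every ramp has a private line, and some line meets $W_{k_1}$.* Then $k=k_1$, and exactly one line meets $W_{k_1}$. Given $x$ in the last cluster, (1) bounds the capped loss below by $\min\{(G_m-a)^2/2,\ m/10\}$ on $\{|y-1/2|\le1/4\}$, for some number $a$. Along any sequence of values of $a$ converging in $[-\infty,\infty]$, Fatou's lemma shows that the lower limit of the expectation is at least $1/2$. So the capped risk is at least $3/8-o(1)>P_{k_1}+0.27$, uniformly over the lines.

Thus $r(k)-R(k_1+1)>P_k$ for all $k\le k_1$. By (3), with $K>k_1$, the criterion eventually overestimates along the subsequence. This contradicts safety and proves (10).

Finally, suppose that $\widehat k_n\ge\max(2k_1,6)$, and put $k=\lceil\widehat k_n/2\rceil$. Then $\widehat k_n-k\ge\widehat k_n/3$ and $k-3/2\ge\widehat k_n/4$. By (10), (Q2), the definition of $\widehat k_n$ and (9),

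$$\frac{k_1^2}{30\,\widehat k_n}\le\sum_{i=k}^{\widehat k_n-1}\Delta_n(i)\le\frac{S_n(k)}n\le\frac{7m}{\widehat k_n^{\,2}}.$$

Hence in all cases $\widehat k_n\le\max(2k_1,\,6,\,210m/k_1^2)\le Cm^{1/3}$. $\square$

**Remark 4.4** With unequal numbers of trials $m_j$, the bound (8) holds with $\sum_jm_j$ in place of $mn$, by weighting the empirical distribution in (9). We do not claim that the constants in Theorems 1–3 remain sharp if all clusters must share one covariate distribution. Theorem 4 does not cover penalties that violate (Q2) or depend on the data.

## Appendix

**Lemma 1.** *In every model, (3) holds almost surely for each $k$.*

*Proof.* The upper bound follows from the strong law of large numbers, applied to nearly optimal fixed curves.

For the lower bound, note that $\{\eta:d(z/m,h(\eta))\le t\}$ is an interval. So the event $\{\min_sd(y,h(\boldsymbol x'\boldsymbol\beta_s))\le t\}$ is a union of $k(m+1)$ sets, each the intersection of some $\{y=z/m\}$ with at most two half-spaces. As $t$ and the $\boldsymbol\beta_s$ vary, these events form a Vapnik–Chervonenkis class. Their empirical frequencies therefore converge uniformly to their probabilities, almost surely (Vapnik and Chervonenkis (1971)). Integrating the complementary frequencies over $0\le t\le1$ shows that the empirical capped risks converge uniformly. This gives the lower bound.

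Within the true cluster $i$, the average loss is convex in $\boldsymbol\beta$. By the strong law, (2) and convexity, it converges almost surely, uniformly on compact sets, to $\mathrm E_iT_m(\mu)+m\,\mathrm E_i\,d(\mu,h(\boldsymbol x'\boldsymbol\beta))$, where $\mathrm E_i$ is expectation within the cluster. By (X), this limit has the unique minimizer $\boldsymbol\beta_{0i}$. Convexity then implies that the infima converge to $\mathrm E_iT_m(\mu)$. $\square$

**Lemma 2.**

*(i) For $0<\mu<1$, we have $\frac12P(0<Z<m)<T_m(\mu)\le1$.*

*(ii) Put $\tau(0)=0$ and $\tau(\infty)=1/2$. If $m\to\infty$ and $m\min(\mu_m,1-\mu_m)\to\lambda\in[0,\infty]$, then $T_m(\mu_m)\to\tau(\lambda)$. Moreover, $\tau_m\to\tau$.*

*Proof.* (i) The upper bound follows from (1). For the lower bound, let $H_z$ be the $z$-th harmonic number and let $Z'\sim B(m-1,\mu)$. The trapezoidal rule overestimates $\int_z^m dt/t$, so

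$$\log(z/m)\ge H_{z-1}-H_{m-1}+\frac1{2z}-\frac1{2m},\qquad1\le z\le m.$$

From $H_z=\int_0^1(1-t^z)(1-t)^{-1}dt$ and the binomial generating function,

$$H_{m-1}-\mathrm EH_{Z'}=\int_0^{1-\mu}\frac{1-t^{m-1}}{1-t}\,dt<-\log\mu.$$

Also, $\mathrm E(Z'+1)^{-1}=P(Z>0)/(m\mu)$. Therefore

$$\mathrm E\Big\{Z\log\frac Z{m\mu}\Big\}=m\mu\,\mathrm E\log\frac{Z'+1}{m\mu}>\frac{P(Z>0)-\mu}2.$$

Adding the same inequality for $m-Z$ proves (i).

(ii) By symmetry we may take $\mu_m\le1/2$. Chernoff's bound gives $P\{m\,d(Z/m,\mu_m)>t\}\le2e^{-t}$, so these losses are uniformly integrable. They converge in distribution to $0$ if $\lambda=0$, to $d_\infty(N,\lambda)$ if $0<\lambda<\infty$, and to $\chi_1^2/2$ if $\lambda=\infty$. This proves the first assertion. The second follows by passing to subsequences, because

$$\tau\ge\tau(1)\ge e^{-1}\big(\log2+\tfrac12\log3+\tfrac16\log4\big)>\tfrac12.\qquad\square$$

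**Lemma 3.** *For every probability measure $\nu$ on $[0,1]$ and every $k\ge3$, there are levels $\mu_1,\dots,\mu_k\in(0,1)$ such that*

$$\int\min_sd(y,\mu_s)\,\nu(dy)\le\frac{\pi^2}{24(k-3/2)^2}.$$

*Proof.* We use the standard device of a randomly shifted grid, placed on the arcsine scale and slightly contracted. Put

$$\omega=\frac\pi{2(k-1)}\le\frac\pi4,\qquad\sigma=\frac{\sin\omega}\omega\ge0.9,\qquad f(\alpha)=\frac{1-\sigma\cos\alpha}2.$$

Let $\alpha_1$ be uniform on $[-\omega,\omega]$, and set $\alpha_s=\alpha_1+2(s-1)\omega$ and $\mu_s=f(\alpha_s)$. Fix $y=(1-\cos\alpha)/2$ with $0\le\alpha\le\pi$. The grid point nearest to $\alpha$ is $\alpha+\delta$, where $\delta$ is uniform on $[-\omega,\omega]$.

Let $v=(1-\cos\delta)/(1-\sigma)$. Then $\mathrm Ev=1$. Also $0\le v\le7/2$, since $1-\cos\delta\le\omega^2/2$ and $1-\sigma\ge\omega^2/7$. For $y>0$ and $t=(1-\sigma)/(2\sigma y)$, direct multiplication gives

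$$f(\alpha+\delta)f(\alpha-\delta)=(\sigma y)^2\{1+2t(1-v)+t^2(1+\sigma v)^2\}.\tag{11}$$

Because $2(1-v)\le2$, Taylor's formula gives

$$(1+t)^{2(1-v)}\le1+2t(1-v)+t^2\max\{0,(1-v)(1-2v)\}.$$

We have $(1-v)(1-2v)\le(1+\sigma v)^2$, since $v(2-\sigma^2)\le3+2\sigma$. So the logarithm of the expression in braces in (11) is at least $2(1-v)\log(1+t)$, which has mean zero. By the symmetry of $\delta$,

$$\mathrm E\log f(\alpha+\delta)\ge\log(\sigma y).$$

Replacing $\alpha$ by $\pi-\alpha$ gives $\mathrm E\log\{1-f(\alpha+\delta)\}\ge\log\{\sigma(1-y)\}$ for $y<1$. Hence $\mathrm E\min_sd(y,\mu_s)\le-\log\sigma$ for every $y\in[0,1]$. By Euler's product for the sine,

$$-\log\sigma\le\frac{\omega^2/6}{1-\omega^2/\pi^2}=\frac{\pi^2}{24(k-3/2)(k-1/2)}.$$

Integrate with respect to $\nu$, and choose a shift that does at least as well as the average. $\square$

**Lemma 4.** *For each $\rho\in(0,1)$ there are $\varepsilon\in(0,0.1)$ and positive integers $b_0,m_0$ with the following property. Let $m\ge m_0$ and $0\le b\le\sqrt m$. Suppose that, in a finite set of lines, none is private to $W_i$ and at most $b$ meet $W_i$. Then their capped risk, conditional on the ramp in $W_i$, is at least*

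$$\frac{\rho\pi^2m}{24\max(b,b_0)^2}.$$

*Proof.* Put $\Lambda=(1-\varepsilon)(\pi/2-4\varepsilon)\ge1$, and choose $\varepsilon$ so small that

$$(1-\varepsilon)(1-3\varepsilon)^3\Lambda^2\ge\rho\pi^2/4.$$

The function $\varphi\mapsto d(\sin^2\theta,\sin^2\varphi)$ has its minimum $0$ at $\theta$, has second derivative $4$ there, and increases away from $\theta$. So there is $\delta\in(0,\varepsilon/2)$ such that

$$d(\sin^2\theta,\sin^2\varphi)\ge2(1-\varepsilon)\min(|\theta-\varphi|,\delta)^2\tag{12}$$

for all $\theta\in[\varepsilon,\pi/2-\varepsilon]$ and $\varphi\in(0,\pi/2)$. The right side is less than $1$. Take $b_0\ge\pi/(4\delta)$ and $m_0\ge b_0^2$. Increasing $b$ if necessary, we may assume $b\ge b_0$.

For a line $g_s$, define $\varphi_s(\theta)=\psi^{-1}(g_s(iL+\psi(\theta)))$ on $J$. If $g_s$ does not meet $W_i$, then $|\varphi_s(\theta)-\theta|\ge\varepsilon$ on $J$. If it meets $W_i$, it meets another window too, so its slope is at most $2\ell/(L-2\ell)=\varepsilon\sin4\varepsilon$ in absolute value. Since $\psi'(\theta)=4/\sin2\theta$, it follows that $|\varphi_s'|\le\varepsilon$ on $J$.

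Let $\widehat\Theta=\arcsin\sqrt y$. Given $\Theta=\theta$, the distribution function of $2\sqrt m\,(\widehat\Theta-\theta)$ converges to the standard normal one, uniformly in $\theta\in J$. By the quantile transformation, we can construct $\widehat\Theta$ together with a standard normal $G$, independent of $\Theta$, so that the event

$$\mathcal E=\Big\{\Big|\widehat\Theta-\Theta-\frac G{2\sqrt m}\Big|\le\frac\varepsilon{\sqrt m},\quad|\widehat\Theta-\Theta|\le\frac\varepsilon2\Big\}$$

has probability at least $1-\varepsilon$ for $m\ge m_0$, after enlarging $m_0$. This construction does not involve the lines.

Put $M=\min_s|\widehat\Theta-\varphi_s(\Theta)|$, and let $0\le u\le\delta$. On $\mathcal E\cap\{M\le u\}$, one of the lines meeting $W_i$ satisfies

$$\Big|\Theta-\varphi_s(\Theta)+\frac G{2\sqrt m}\Big|\le u+\frac\varepsilon{\sqrt m}.$$

The function $\theta-\varphi_s(\theta)$ has derivative at least $1-\varepsilon$. So, given $G$, this inequality has probability at most $2(u+\varepsilon/\sqrt m)/\Lambda$ for each such line. As $b\le\sqrt m$ and $\Lambda\ge1$,

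$$P(\mathcal E\cap\{M>u\})\ge1-3\varepsilon-2bu/\Lambda.$$

The right side vanishes at $u_0=(1-3\varepsilon)\Lambda/(2b)\le\delta$. By (12), the capped risk is at least

$$2(1-\varepsilon)m\int_0^{u_0}2u\Big(1-3\varepsilon-\frac{2bu}\Lambda\Big)du=\frac{(1-\varepsilon)(1-3\varepsilon)^3\Lambda^2m}{6b^2}\ge\frac{\rho\pi^2m}{24b^2}.\qquad\square$$
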